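# An Adaptivity–Computation Trade-off in Nonparametric Covariance Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep learning estimators of covariance functions are motivated by their ability to adapt to anisotropic and spatially inhomogeneous smoothness. We ask how much accuracy this adaptivity can deliver, and whether an efficient algorithm can deliver it. For $n$ random functions on a $d$-dimensional domain, each observed with noise at a fixed number of random locations, we determine the minimax rate, up to logarithmic factors, over every anisotropic Besov class with $1\le p\le2$. The rate has four regimes and is attained by least squares over ReLU networks. We then construct a polynomial-time estimator with a second explicit rate. The two rates differ exactly when $p<2$ and the effective smoothness is below $\max(1/2,2/p-1)$. Under the planted clique conjecture, no polynomial-time estimator improves on the second rate when the effective smoothness is at least $1/(2p)$. Unconditionally, no low-degree estimator improves on it at any smoothness. For covariance functions of bounded variation and $d\ge2$, the two rates are $n^{-1/(d+1)}$ and $n^{-1/(d+2)}$, against $n^{-1/(2d)}$ for regression on the product domain. The low-degree gap persists when the number of measurements grows like a small power of $n$.

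*MSC:* Primary 62R10, 62G05; secondary 62C20, 68Q17.
*Keywords:* Functional data, ReLU neural networks, minimax rate, planted clique.

## 1. Introduction

The covariance function underlies much of functional data analysis, including principal component analysis and trajectory reconstruction. In practice it must be estimated from $n$ subjects, each measured with noise at $m$ locations. When the domain has dimension $d$, the target has $2d$ arguments, so the curse of dimensionality is severe.

Classical estimators smooth the raw products of measurements (Yao, Müller and Wang, 2005; Zhang and Wang, 2016). Their minimax theory was first developed in reproducing kernel settings (Cai and Yuan, 2010; see also Gupta and Sriperumbudur, 2026). Recently, Yan and Yao (2026) obtained the minimax rate $n^{-1}+(nm^2)^{-s/(1+s)}$ for $d=1$ and $L^2$-smoothness $s>1/2$. A linear estimator attains that rate.

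Linear estimators are no longer adequate when smoothness is measured in $L^p$ with $p<2$, as is natural for functions with edges or localized features. In regression, deep networks adapt to such functions (Suzuki and Nitanda, 2021). Terada and Yara (2026) carried this program over to covariance functions. They proved an oracle inequality for general least-squares estimators. Over anisotropic Besov classes of effective smoothness $s>2/p-1$, it gives the bound $n^{-1}+(nm)^{-s/(1+s)}$ for ReLU networks, up to logarithms. Comparing this bound with local linear smoothing, they proposed that adaptivity has a price that is specific to covariance estimation. The minimax rate over their classes remained unknown.

In this paper, we show that there is such a price and that it is computational. For fixed $m$ and $1\le p\le 2$, we determine the minimax exponent and show that the network estimator attains it. For low effective smoothness, which is the typical situation when $d$ is large, this exponent is strictly better than the $2d$-dimensional regression exponent. We then find a second exponent, attained in polynomial time, and prove matching computational lower bounds. These hold for all polynomial-time estimators under the planted clique conjecture when $s\ge1/(2p)$, and for low-degree estimators for every $s$.

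This behavior differs from that of classical regression over Besov classes, where wavelet thresholding is both fast and optimal (Donoho and Johnstone, 1998). The closest precedent known to us is graphon estimation, for which Luo and Gao (2024) proved low-degree lower bounds. There the design points are latent. Here they are observed, the dimension is fixed, and the parameter space is a convex smoothness class.

Section 2 describes the model. Section 3 gives the minimax rate. Section 4 gives the polynomial-time rate, the computational lower bounds and comparisons. Section 5 concludes, and the Appendix contains the proofs.

## 2. Preliminaries

We first fix the model and notation, and then explain informally where the difficulty comes from.

### 2.1 Model and function class

Let $X$ be a centered, jointly measurable process on $\mathcal T=[0,1]^d$ with covariance function $K^\circ$. We observe
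$$
Y_{ij}=X_i(T_{ij})+\epsilon_{ij}\qquad(i\le n,\ j\le m),\quad m\ge2,
$$
together with the $T_{ij}$. The $X_i$ are copies of $X$, the $T_{ij}$ are uniform on $\mathcal T$, and the $\epsilon_{ij}$ are identically distributed. All of these are independent. Put $\nu=nm^2$.

**Assumption 1 (Sub-Gaussian).** For all $t\in\mathcal T$ and $\lambda\in\mathbb R$, both $\mathbb Ee^{\lambda X(t)}$ and $\mathbb Ee^{\lambda\epsilon_{ij}}$ are at most $e^{\lambda^2/2}$.

In particular, $|K^\circ|\le1$. Fix $\beta\in(0,\infty)^d$, $1\le p\le2$, $0<q\le\infty$ and an integer $r_0>\max_i\beta_i$. For $f$ on $\mathcal T^2$, let $w_k(f)$ be the supremum of the $L^p$ norms of the $r_0$-th differences $\Delta_h^{r_0}f$ over steps with $|h_i|,|h_{d+i}|\le2^{-k/\beta_i}$. The anisotropic Besov norm is
$$
\|f\|_{B^{(\beta,\beta)}_{p,q}}=\|f\|_p+\big\|(2^kw_k(f))_{k\ge0}\big\|_{\ell^q}.
$$

**Assumption 2 (Smoothness).** $\|K^\circ\|_{B^{(\beta,\beta)}_{p,q}}\le1$.

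This is the covariance class of Terada and Yara (2026). Let $\mathcal P$ be the set of models satisfying both assumptions, and define
$$
\mathcal R(\widehat K)=\sup_{\mathcal P}\mathbb E\|\widehat K-K^\circ\|_2^2,\qquad
s=\Big(\sum_{i=1}^d\beta_i^{-1}\Big)^{-1},\qquad
s_*=\max\Big(\frac12,\frac2p-1\Big).
$$
The symbols $\lesssim$ and $\asymp$ hide constants depending on $(d,\beta,p,q,r_0)$. The symbol $\lessapprox$ also hides a power of $\log(nm)$. Throughout, $nm$ is sufficiently large.

We use the following multiscale notation. At level $l\ge0$, partition $\mathcal T$ into cells with sides $2^{-\lfloor ls/\beta_i\rfloor}$. There are $N_l\asymp2^l$ cells, and $N_l$ is a power of two. Let $P_l$ be the orthogonal projection onto piecewise polynomials of coordinate degree less than $r_0$. Put $\Pi_l=P_l\otimes P_l$ and $\Pi_{-1}=0$.

Let $\phi_l(t)\in\mathbb R^{r_0^dN_l}$ list the tensor Legendre polynomials of all cells. Each vanishes outside its cell and has mean square one on it. Define the coefficient matrix $\Theta_l$ by
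$$
(\Pi_l-\Pi_{l-1})K^\circ(t,t')=\phi_l(t)^\top\Theta_l\,\phi_l(t').
$$
For a matrix $\Theta$ attached to a level with $N$ cells, write
$$
|\Theta|_p^p=N^{-2}\sum_{\alpha,\alpha'}|\Theta_{\alpha\alpha'}|^p,\qquad
|\Theta|_{\rm op}=\|\Theta\|_{\rm op}/N,\qquad |\Theta|_*=\|\Theta\|_*/N,
$$
where $\|\cdot\|_*$ is the nuclear norm. Let $|\Theta|_\infty$ be the largest absolute entry. Then $|\Theta|_2$ is the $L^2$ norm of $\phi_l^\top\Theta\phi_l$.

### 2.2 Difficulty of spatially inhomogeneous covariance functions

The following discussion is only motivation. Divide $N$ cells into $Q$ scattered groups, and let $X$ take an independent random sign on each group. The covariance function is one on a fraction $1/Q$ of $\mathcal T^2$ and zero elsewhere. After smoothing at cell boundaries, it has bounded Besov norm if $Q\asymp N^{sp}$.

The grouping is described by about $N$ labels. For fixed $m$, about $n/Q$ subjects are measured twice in the same group, so exhaustive search should succeed once $n\gg NQ$. When $Q\le\sqrt N$, spectral methods need $n\gg NQ^2$. Failing to find the groups costs squared error $1/Q$, which suggests the two rates $n^{-sp/(1+sp)}$ and $n^{-sp/(1+2sp)}$.

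Thus the smoothness class contains a hidden clustering problem. The results below identify the least favorable structures for each $(s,p)$.

## 3. Minimax covariance function estimation via deep learning

Let $\mathcal K(L,W,S)$ consist of the functions $\{h(t,t')+h(t',t)\}/2$, where $h$ is a ReLU network of depth $L$ and width $W$ with at most $S$ nonzero parameters. We clip the output to $[-1,1]$ and bound the parameters by a sufficiently large power of $nm$. The deep learning estimator is
$$
\widehat K^{\rm DL}\in\mathop{\rm argmin}_{K\in\mathcal K(L,W,S)}\ \sum_{i=1}^n\sum_{j\ne j'}\{Y_{ij}Y_{ij'}-K(T_{ij},T_{ij'})\}^2 .
$$
Define
$$
a=\begin{cases}
\dfrac{sp}{1+sp}, & s\le \frac1p-\frac12,\\[2mm]
\dfrac{2s}{1+4s}, & \frac1p-\frac12\le s\le\frac12,\\[2mm]
\dfrac{2-p}{6-2p-2sp}, & \frac12\le s\le \frac2p-1,\\[2mm]
\dfrac{s}{1+s}, & s\ge s_*,
\end{cases}
\qquad\qquad \gamma=\frac1a-1. \tag{1}
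$$
Some of these ranges are empty for some $p$.

**Lemma 3.1 (Approximation of covariance functions).** *There is a constant $c$ with the following property. For every $\delta\in(0,1/3)$ and every model in $\mathcal P$, some symmetrized, clipped ReLU network $K$ satisfies*
$$
\|K-K^\circ\|_2^2\lesssim\delta\log^c(1/\delta),\qquad L\lesssim\log^c(1/\delta),\qquad W,S\lesssim\delta^{-\gamma}\log^c(1/\delta).
$$
*Its parameters are bounded by a fixed power of $1/\delta$.*

The proof compresses each $\Theta_l$ by a random projection and removes the projection error by a ReLU threshold. Entrywise low-rank approximation by random projection is well known (see Udell and Townsend, 2019), and Saul (2022) represents sparse matrices by rectified low-rank ones.

**Theorem 3.2.** *For a suitable architecture with $L\lessapprox1$ and $W,S\lessapprox(nm)^{1-a}$,*
$$
\mathcal R(\widehat K^{\rm DL})\lessapprox n^{-1}+(nm)^{-a}.
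$$
*Conversely, every estimator satisfies $\mathcal R(\widehat K)\gtrsim(nm^2)^{-a}$. Hence, for fixed $m$, the minimax rate is $n^{-a}$ up to logarithmic factors.*

The estimator does not impose positive definiteness. Its rate nevertheless improves because the target is positive definite.

## 4. Covariance function estimation in polynomial time

We now construct an efficient estimator, give matching computational lower bounds, and compare the rates.

### 4.1 Convergence rates for a thresholding estimator

Put $B=\log(nm)$, and let $\bar Y_{ij}$ be $Y_{ij}$ clipped to $[-B,B]$. Let $\bar l$ be the largest level with $N_{\bar l}\le(nm)^{1/(1+sp)}$. We start from the linear sieve estimator $\widetilde K$ (as in Yan and Yao, 2026) whose coefficient matrix is
$$
\frac{N_{\bar l}^2}{nm(m-1)}\sum_{i=1}^n\sum_{j\ne j'}\bar Y_{ij}\bar Y_{ij'}\,\phi_{\bar l}(T_{ij})\phi_{\bar l}(T_{ij'})^\top .
$$
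Let $\widehat\Theta_l$ be the coefficient matrix of $(\Pi_l-\Pi_{l-1})\widetilde K$. Define
$$
\tau_l=B^9\Big(\frac{N_l}{\sqrt\nu}+\frac{N_l^2}{\nu}\Big),\qquad
\lambda_l=B^9\Big(\sqrt{\frac{N_l}\nu}+\frac{N_l}{nm}\Big),
$$
and $\mathcal B_l=\{\Theta:|\Theta|_\infty\le\tau_l,\ |\Theta|_{\rm op}\le\lambda_l\}$. Let $\Psi_l(\Theta)$ be $\Theta$ minus its Euclidean projection onto $\mathcal B_l$. The estimator is
$$
\widehat K^{\rm TH}(t,t')=\sum_{l\le\bar l}\phi_l(t)^\top\Psi_l(\widehat\Theta_l)\,\phi_l(t').
$$
The map $\Psi_l$ combines entrywise thresholding with singular value thresholding, as in sparse plus low-rank matrix estimation (Agarwal, Negahban and Wainwright, 2012). Each projection is a semidefinite program that can be solved to accuracy $1/(nm)$ in polynomial time.

Define
$$
b=\begin{cases}
\dfrac{sp}{1+2sp}, & s\le\frac1{2p},\\[2mm]
\dfrac{sp}{2}, & \frac1{2p}\le s\le\frac2p-1,\\[2mm]
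\dfrac{p+2sp-2}{4p+4sp-6}, & \max\big(\frac1{2p},\frac2p-1\big)\le s\le\frac12,\\[2mm]
\dfrac{s}{1+s}, & s\ge s_*.
\end{cases}\tag{2}
$$

**Theorem 4.1.** *We have*
$$
\mathcal R(\widehat K^{\rm TH})\lessapprox n^{-1}+(nm)^{-sp/(1+sp)}+(nm^2)^{-b}.
$$
*For fixed $m$, the right side is of order $n^{-b}$.*

### 4.2 Computational lower bounds

An estimator, possibly randomized, is *polynomial-time* if its value at any point can be computed from the data in time polynomial in $nm$. We use the usual idealization in which real arithmetic, elementary functions, and uniform and Gaussian sampling have unit cost.

The following conjecture is a standard basis for computational lower bounds in statistics (Berthet and Rigollet, 2013; Brennan, Bresler and Huleihel, 2018).

**Assumption 3 (Planted clique).** Let $\kappa>0$, and consider any sequence of pairs $(M,k)$ with $M\to\infty$ and $k\le M^{1/2-\kappa}$. No sequence of randomized polynomial-time tests distinguishes $G(M,1/2)$ from the same graph with a uniformly planted $k$-clique, with both error probabilities tending to zero.

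**Theorem 4.2.** *Fix $m\ge2$ and $\varepsilon>0$. Under Assumption 3, every polynomial-time estimator satisfies*
$$
\mathcal R(\widehat K)\ge n^{-\max(b,1/4)-\varepsilon}
$$
*for all large $n$. Since $b\ge1/4$ when $s\ge1/(2p)$, the best polynomial-time exponent in that range is exactly $b$.*

The next result covers every $s$ and $m$ without a conjecture, for a restricted class of estimators.

**Definition 4.3 (Degree of an estimator).** An estimator has *degree at most $D$* if it is a finite sum of square-integrable terms, each depending on the responses of at most $D$ subjects. Each term may depend arbitrarily on those responses, on all design points, and on independent randomness.

Linear smoothers of the raw products have degree one, and $U$-statistics of order $D$ have degree at most $D$. The definition adapts the samplewise degree of Brennan et al. (2021). Failure at degrees well above $\log n$ is commonly taken as evidence of computational hardness, though it is not a proof of it (Kunisky, Wein and Bandeira, 2022).

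**Theorem 4.4.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds when $nm^2$ is large. There is a prior on $\mathcal P$ under which every estimator of degree at most $(nm^2)^c$ has Bayes risk at least $(nm^2)^{-b-\varepsilon}$.*

The reduction behind Theorem 4.2 uses two known devices. One is to plant all groups but one ourselves (Kothari, Vempala, Wein and Xu, 2023). The other is the rejection kernel (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). The additional work is to generate all $m$ measurements of a subject from one process, and to superpose several groupings so that the Besov constraint is met sharply.

### 4.3 Comparison with other estimators

**Corollary 4.5.** *We have $a>b$ if $p<2$ and $s<s_*$, and $a=b$ otherwise. Suppose that $a>b$.*

1. *If $m$ is fixed, $s\ge1/(2p)$ and Assumption 3 holds, then $\widehat K^{\rm DL}$ outperforms every polynomial-time estimator by a power of $n$.*
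2. *If $m\asymp n^\mu$ with $0\le\mu<(a-b)/(2b-a)$, then $\mathcal R(\widehat K^{\rm TH})\lessapprox(nm^2)^{-b}$, which matches Theorem 4.4. The risk of $\widehat K^{\rm DL}$ is smaller than $(nm^2)^{-b}$ by a power of $n$.*

Part 1 applies to every efficient method of training a network, whatever its architecture or loss.

None of the exponents depends on $q$ or on the radius of the Besov ball. Since $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$, the results also cover covariance functions of bounded variation. The table lists some exponents for fixed $m$.

| Class | Regression on $[0,1]^{2d}$ | Polynomial time, $b$ | Minimax, $a$ | Matching lower bound for $b$ |
|---|---|---|---|---|
| $BV$, $d=2$ | $1/4$ | $1/4$ | $1/3$ | planted clique and low degree |
| $BV$, $d\ge3$ | $1/(2d)$ | $1/(d+2)$ | $1/(d+1)$ | low degree |
| $\beta_i=2$, $d=5$, $p=3/2$ | $2/7$ | $7/24$ | $4/13$ | planted clique and low degree |

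The regression exponents are from del Álamo, Li and Munk (2021) and Suzuki and Nitanda (2021). For bounded variation, the minimax exponent of covariance estimation is that of regression in dimension $d+1$ rather than $2d$.

In the range $s>2/p-1$ treated by Terada and Yara (2026), their sparse-regime exponent $s/(1+s)$ is minimax exactly when $s\ge1/2$. Below that value, a smaller network does strictly better. Theorem 3.2 also shows that the rate of Yan and Yao (2026) does not extend to $s<1/2$ on these classes.

## 5. Conclusion

We determined the sparse-regime minimax exponent over anisotropic Besov classes of covariance functions with $1\le p\le2$. Least squares over ReLU networks attains it. When $p<2$ and $s<s_*$, there is a second, smaller exponent that is attained efficiently and matched by computational lower bounds.

Two questions remain. For $s<1/(2p)$, our planted clique reduction gives only the exponent $1/4$, so the sharp bound rests on Theorem 4.4. For polynomially growing $m$, the upper and lower bounds in Theorem 3.2 do not match.

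## Appendix A. Proof of the key lemma (Lemma 3.1)

The technical lemmas used below are in Appendix H. By Lemma H.1, discarding all levels with $N_l>\delta^{-1/(sp)}$ costs squared error $O(\delta)$. There remain $O(\log(1/\delta))$ levels. Fix one, and write $N=N_l$ and $\Theta=\Theta_l$.

**Step 1 (Compression).** Define
$$
\tau=\tau(N)=\begin{cases}\sqrt\delta,&N\le\delta^{-1/(2s)},\\ (\delta N^{sp})^{1/(2-p)},&\delta^{-1/(2s)}<N\le\delta^{-1/(sp)}.\end{cases}
$$
The second range is empty if $p=2$. Suppose that $|\Theta'-\Theta|\le\min(|\Theta|,2\tau)$ entrywise. Since $|\Theta|_p\lesssim N^{-s}$,
$$
|\Theta'-\Theta|_2^2\lesssim\min(\tau^2,N^{-sp}\tau^{2-p})\le\delta .
$$
We give two such matrices $\Theta'$.

(a) Keep only the entries larger than $\tau$ in absolute value. Their number is $\lesssim N^2\min(1,N^{-sp}\tau^{-p})\le N^2\delta/\tau^2$.

(b) By Lemma H.1, $\Theta_{\alpha\alpha'}=\langle f_\alpha,g_{\alpha'}\rangle$ with vectors of bounded norm. The Johnson–Lindenstrauss lemma embeds any $M$ points of a Hilbert space in dimension $O(\eta^{-2}\log M)$, preserving squared distances up to a factor $1\pm\eta$. Apply it to these vectors and the origin, with $\eta$ a small multiple of $\tau$. We obtain bounded vectors $f'_\alpha,g'_{\alpha'}$ in dimension $O(\tau^{-2}\log(2N))$ such that
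$$
|\langle f'_\alpha,g'_{\alpha'}\rangle-\Theta_{\alpha\alpha'}|\le\tau.
$$
Put $\Theta'_{\alpha\alpha'}={\rm soft}_\tau\langle f'_\alpha,g'_{\alpha'}\rangle$, where ${\rm soft}_\tau(w)=(w-\tau)_+-(-w-\tau)_+$. This value lies between $0$ and $\Theta_{\alpha\alpha'}$, and is within $2\tau$ of the latter. The matrix is specified by $O(N\tau^{-2}\log(2N))$ numbers.

**Step 2 (Counting).** Up to a logarithm, the cheaper representation uses
$$
H(N)=N\tau^{-2}\min(1,N\delta)
$$
numbers. As a function of $\log N$, $\log H$ is concave with slope
$$
1+\mathbf 1\{N<1/\delta\}-\frac{2sp}{2-p}\mathbf 1\{N>\delta^{-1/(2s)}\},
$$
where the last term is absent if $p=2$. In the four cases of (1), its maximum is therefore attained at
$$
N^\circ=\delta^{-1/(sp)},\qquad\delta^{-1/(2s)},\qquad\delta^{-1},\qquad\delta^{-1/(2s)},\tag{3}
$$
respectively. The maximal values are $\delta^{-1/(sp)}$, $\delta^{-1-1/(2s)}$, $\delta^{-1-2(1-sp)/(2-p)}$ and $\delta^{-1/s}$. Each equals $\delta^{-\gamma}$.

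**Step 3 (Realization).** A ReLU network with $O(d)$ parameters computes the indicator of a box exactly outside a thin boundary strip. With polynomially large weights, the union of all strips has measure at most $\delta$. A product of two bounded numbers can be computed to accuracy $\eta$ with depth and size $O(\log(1/\eta))$ (Yarotsky, 2017, Proposition 3).

In representation (a), each retained entry multiplies a box indicator and a polynomial of fixed degree in local coordinates. It needs $O(1)$ products.

In representation (b), first compute the $N$ cell indicators of each argument. The vectors $f'_\alpha$ attached to the cell containing $t$, and the corner of that cell, are linear functions of these indicators. The same holds for $t'$. It remains to compute $O(1)$ inner products, threshold them, and multiply by Legendre polynomials of the local coordinates.

Take $\eta$ to be a sufficiently high power of $\delta$, and sum the levels in parallel. Padding to a common depth and applying the triangle inequality over levels cost only logarithmic factors. Finally, symmetrize and clip. Neither operation increases the error outside the strips, which we take symmetric, and the strips then contribute $O(\delta)$. ∎

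## Appendix B. Proof of Theorem 3.2

**Step 1 (Upper bound).** We use Theorem 3.4 and Corollary 3.5 of Terada and Yara (2026), retaining all logarithmic factors from their proofs. Under Assumption 1, least squares over a uniformly bounded symmetric class $\mathcal K$ of VC dimension $V$ satisfies
$$
\mathbb E\|\widehat K-K^\circ\|_2^2\lesssim\inf_{K\in\mathcal K}\|K-K^\circ\|_2^2+\frac1n+\frac{V\log^3(nm)}{nm}.
$$
For a fixed ReLU architecture, $V\lesssim LS\log S$ (Bartlett et al., 2019). Taking the union over sparsity patterns gives $V\lesssim LS\log(LWS)$. Now apply Lemma 3.1 with $\delta=(nm)^{-a}$, noting that $a\gamma=1-a$.

**Step 2 (Parameters for the lower bound).** Let $\delta=c_1\nu^{-a}$ with $c_1$ small. Take $N^\circ$ from (3), put $\tau=\tau(N^\circ)$, and define
$$
\eta^2=\min(1,N^\circ\delta),\qquad k^\circ=N^\circ\delta/\tau^2,\qquad r^\circ=\eta^2/\tau^2 .
$$
In the four cases, $(k^\circ,r^\circ)$ equals $(\delta^{1-1/(sp)},1)$, $(N^\circ,1/\delta)$, $(\tau^{-2},\tau^{-2})$ and $(N^\circ,N^\circ)$. Thus $1\le r^\circ\le k^\circ\le N^\circ$.

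Round $k^\circ,r^\circ$ down to powers of two $k,r$, and take a level with $2N^\circ\le N\lesssim N^\circ$. Then
$$
Nr\asymp\delta^{-\gamma},\qquad \frac{\eta^2k}{Nr}\asymp\delta,\qquad \eta\,(k/N)^{1/p}r^{-1/2}\asymp N^{-s}.\tag{4}
$$

**Step 3 (Packing).** Split the cells into blocks of size $2k$. In each block, assign each coordinate vector of $\mathbb R^r$ to $k/r$ cells. Assign vectors in $\{\pm r^{-1/2}\}^r$ to the other $k$ cells. Let $\omega\in\{\pm1\}^{Nr/2}$ collect the signs, and let $\Gamma_\omega$ be the block-diagonal matrix of within-block inner products. It is positive semidefinite with unit diagonal.

For uniform $\omega$, we have $\mathbb E\|\Gamma_\omega\|_F^2\le5Nk/(2r)$. At least half of all $\omega$ therefore satisfy $|\Gamma_\omega|_2^2\le5k/(Nr)$. At most $2kN$ entries are nonzero, so Hölder's inequality gives, for these $\omega$,
$$
|\Gamma_\omega|_p\lesssim(k/N)^{1/p}r^{-1/2}.
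$$
A Hamming ball of radius $Nr/8$ contains at most a fraction $e^{-Nr/16}$ of the cube. A greedy choice gives at least $e^{Nr/16}/2$ such $\omega$ at mutual distance at least $Nr/8$. Each differing sign changes $2k/r$ entries involving coordinate vectors by $2/\sqrt r$. Hence $|\Gamma_\omega-\Gamma_{\omega'}|_2^2\asymp k/(Nr)$ for distinct members of the packing.

With the notation of Lemma H.2, let $X$ be Gaussian with covariance $K_\omega=c_0\eta K_{\Gamma_\omega}$, and let the noise be standard Gaussian. By (4), these models belong to $\mathcal P$ for a small constant $c_0$, and $\|K_\omega-K_{\omega'}\|_2^2\asymp\delta$.

**Step 4 (Fano's inequality).** Given its design, one subject has covariance matrices $\Sigma,\Sigma'\succeq I$ under two of these models. They have the same diagonal. The Kullback–Leibler divergence is bounded by its symmetrized version,
$$
\tfrac12{\rm tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\le\tfrac12\|\Sigma-\Sigma'\|_F^2 .
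$$
The divergence for the full sample is thus $\lesssim\nu\delta=c_1^{1/a}\delta^{-\gamma}$. For small $c_1$, this is a small fraction of the logarithm of the packing size. Fano's inequality gives Bayes risk $\gtrsim\delta$ under the uniform prior on the packing. ∎

## Appendix C. Proof of Theorem 4.1

Fix a level and drop its index. By Lemma H.3, $\widehat\Theta=\Theta+U+V$, where $U\in\mathcal B$ except with negligible probability. The map $\Psi$ is the identity minus a convex projection, so it is 1-Lipschitz. Therefore
$$
|\Psi(\widehat\Theta)-\Theta|_2\le|V|_2+|E|_2,\qquad E=\Theta-\Psi(\Theta+U).
$$
Since $U$ is polynomially bounded, the event $U\notin\mathcal B$ contributes negligibly.

Suppose $U\in\mathcal B$. Then $E\in2\mathcal B$. Moreover, $\Psi(\Theta+U)$ is the point of least norm in the convex set $\Theta+U+\mathcal B$, which contains $\Theta$. With the inner product associated with $|\cdot|_2$, this gives
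$$
|E|_2^2\le\langle\Theta,E\rangle .
$$
By Lemma H.1 and $E\in 2\mathcal B$,
$$
|E|_2^2\le|\Theta|_2^2\lesssim N^{-sp},\qquad |E|_2^2\le2\lambda|\Theta|_*\lesssim\lambda,\qquad|E|_2^2\lesssim\tau^2.
$$
Splitting the entries of $\Theta$ at size $\tau$ also gives
$$
|E|_2^2\le2\tau^{2-p}|\Theta|_p^p+|E|_2\big(\tau^{2-p}|\Theta|_p^p\big)^{1/2},
$$
so $|E|_2^2\lesssim\tau^{2-p}N^{-sp}$. Together, these bounds show that $|E|_2^2\lessapprox N/(nm)+\rho(N)$, where
$$
\rho(N)=\min\Big\{\sqrt{N/\nu},\ \ N^{-sp}\min(1,N/\sqrt\nu)^{2-p},\ \ N^2/\nu\Big\}.
$$
We check that $\rho(N)\le\nu^{-b}$ in each case of (2).

1. The functions $\sqrt{N/\nu}$ and $N^{-sp}$ cross at the value $\nu^{-sp/(1+2sp)}$.
2. The middle term is maximal at $N=\sqrt\nu$, where it equals $\nu^{-sp/2}$.
3. The middle term is nonincreasing. With $x=(sp-1/2)/(p-1)$, it meets the first term at $N=\nu^{1/(2+2x)}$. Both equal $N^{-x-1/2}=\nu^{-b}$ there.
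4. The middle term is nonincreasing and meets the last term at the value $\nu^{-s/(1+s)}$.

Now sum over the $O(\log(nm))$ levels. The squared bias $O(N_{\bar l}^{-sp})$ and the term $N_{\bar l}/(nm)$ are both $O((nm)^{-sp/(1+sp)})$. This proves the bound. The claim for fixed $m$ follows from $b\le sp/(1+sp)$, which is verified in Appendix G. ∎

## Appendix D. Hard instances for Theorems 4.2 and 4.4

If $p=2$ or $s\ge s_*$, then $a=b$, and both theorems follow from Appendix B. Assume from now on that $p<2$ and $s<s_*$. In particular, $sp<1$. Matrix inner products in Appendices D–F are unnormalized.

**Step 1 (Parameters).** In the first two cases of (2), put $(x,y)=(0,sp)$. In the third, put $(x,y)=((sp-1/2)/(p-1),\,1/2)$. Let $z=2x+1+\min(2y,1)$. Then
$$
0\le x\le y,\qquad x+y<1,\qquad x(p-1)+y\ge sp,\tag{5}
$$
and $(x+y)/z=b$.

For Theorem 4.2 with $sp<1/2$, use $(x,y)=(0,1/2)$ instead. Then (5) still holds and $(x+y)/z=1/4$. Thus $y\ge1/2$ throughout the proof of Theorem 4.2.

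Fix $0<\kappa<\min(\varepsilon/4,1-x-y)$, take a level with $N\asymp\nu^{1/z}$ cells, and set
$$
r=\lceil N^x\rceil,\qquad k=\lfloor N^{1-y-\kappa}\rfloor,\qquad Q=\lfloor N/(2k)\rfloor,\qquad A=N^{-\kappa}/r.
$$
By (5), $rk\lesssim N^{1-\kappa}$, $r\log N=o(k)$ and $rQ=o(N)$. Since $z\ge1$, it suffices to rule out a risk of at most
$$
N^{-x-y-4\kappa}\asymp N^{-2-\kappa}A^2k^2rQ.\tag{6}
$$

**Step 2 (The process).** The parameter $\theta$ consists of $r$ independent *layers*. Each layer has $Q$ uniformly chosen disjoint groups of $k$ cells. Each group $g$ carries a vector $v_g\in\{0,\pm1\}^N$, supported on the group and having independent fair signs there. Let $M_g$ be $v_gv_g^\top$ with its diagonal removed.

Given $\theta$, a subject draws a vector $\xi^{(h)}\in\{\pm1\}^N$ independently in each layer $h$. On each group $g$, this vector is $v_g$ multiplied by an independent fair sign. Cells outside the groups receive independent fair signs. With $u(t)$ and $\varphi(t)$ as in Lemma H.2, set
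$$
X(t)=\sqrt A\,\varphi(t)\sum_{h=1}^r\xi^{(h)}_{u(t)},
$$
and use standard Gaussian noise. Assumption 1 holds because $Ar\le1$. The covariance function is $K_{\Gamma_\theta}$, where
$$
\Gamma_\theta=A\Big(rI+\sum_gM_g\Big).
$$

Let $\mathcal G$ be the event that no two distinct cells share a group in more than $\log N$ layers. Its complement has probability at most $N^2(rk/N)^{\log N}=o(1)$. On $\mathcal G$, (5) gives
$$
|\Gamma_\theta|_p^p\le(Ar)^p/N+A^p(\log N)^{p-1}rQk^2/N^2=o(N^{-sp}).
$$
By Lemma H.2, the model then belongs to $\mathcal P$ for large $N$.

Write $(S,v,M)$ for the support, vector and matrix of the first group in the first layer. Let $\theta^-$ be $\theta$ with that group deleted, so that $\Gamma_\theta=\Gamma_{\theta^-}+AM$. Define $\mathcal G^-\supset\mathcal G$ in the same way for $\theta^-$. On $\mathcal G^-$, the model $\theta^-$ also belongs to $\mathcal P$.

Let $F$ be the set of cells outside the other groups of the first layer. Then $|F|\ge N/2$, and given $\theta^-$, the set $S$ is a uniform $k$-subset of $F$.

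**Step 3 (Consequence of a small risk).** Given an estimator $\widehat K$, let $\widehat\Gamma_{uu'}$ be its value at a uniform point of the product of the central boxes of cells $u$ and $u'$. For every model of the above form,
$$
\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\le4^dN^2\,\mathbb E\|\widehat K-K_\Gamma\|_2^2 .
$$
Suppose the risk, averaged over $\theta$ given $\mathcal G$, is bounded by a constant multiple of (6). Put $E=\widehat\Gamma-\Gamma_\theta$. All groups have the same joint law with $(E,\mathbf 1_{\mathcal G})$. On $\mathcal G$ a pair of cells lies in at most $\log N$ groups, and a cell lies in at most one group per layer. Averaging over groups gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{u\ne u'\in S}E_{uu'}^2\Big]=o(A^2k^2),\qquad
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{u\in S}\sum_{u'}E_{uu'}^2\Big]=o(A^2k^2r).\tag{7}
$$

**Step 4 (Likelihood ratio).** Fix $\theta^-$. Call the following the *side information*: the design, all subject-level signs except those of the first layer on $F$, and the noise at points outside $F$. Its law does not depend on $v$. Given it, the responses are determined by the residuals
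$$
\tilde Y_{ij}=\sqrt A\,\varphi(T_{ij})\,\xi^{(1)}_{i,u(T_{ij})}+\epsilon_{ij},\qquad u(T_{ij})\in F.
$$
Let $\mathbb P_0$ denote the law under $\theta^-$. For $u\in F$, put
$$
\psi_{iu}=\tanh\Big(\sqrt A\sum_{j:\,u(T_{ij})=u}\varphi(T_{ij})\tilde Y_{ij}\Big).
$$
Under $\mathbb P_0$, these variables are independent and symmetric given the design. If the sign of cell $u$ is fixed at $\xi$, its residuals have density $1+\xi\psi_{iu}$ relative to $\mathbb P_0$. Averaging over the common sign of the group, the likelihood ratio of subject $i$ is
$$
\mathcal L_{v,i}=\sum_{I\subset S,\ |I|\text{ even}}\ \prod_{u\in I}v_u\psi_{iu}.\tag{8}
$$

Let $n_{iu}$ be the number of design points of subject $i$ in cell $u$, and let $w=A\sum_{j:u(T_{ij})=u}\varphi(T_{ij})^2\le An_{iu}$. Given the design, $\mathbb E_0\psi_{iu}^2$ equals the mean of $\psi_{iu}$ when $\xi=1$. This is $\mathbb E\tanh(w+\sqrt wZ)$ with $Z$ standard normal. It is at most $w$, because $\tanh$ is odd and 1-Lipschitz. The multinomial factorial moments now give
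$$
c_I:=\mathbb E_0\prod_{u\in I}\psi_{iu}^2\le(Am/N)^{|I|}.\tag{9}
$$

## Appendix E. Proof of Theorem 4.2

Here $m$ is fixed and $y\ge1/2$, so
$$
k\le N^{1/2-\kappa},\qquad nA^2/N^2\asymp N^{-2\kappa}.
$$
Suppose that a polynomial-time estimator has risk at most (6) for infinitely many $n$. We construct a test for a planted $k$-clique on $|F|$ vertices.

Draw $\theta^-$, identify the vertices of the input graph with $F$, and draw fair signs $(w_u)_{u\in F}$. If the graph has planted clique $S$, put $v=w\mathbf 1_S$. Then $(\theta^-,v)$ has the law of $\theta$. The side information can be drawn exactly, so only the residuals need to be simulated.

**Step 1 (Reduction to pairs).** Let $\bar\psi_{iu}=\psi_{iu}\mathbf 1\{|\psi_{iu}|\le\sqrt A\log N\}$. Replacing $\psi$ by $\bar\psi$ in (8) gives another probability density $\bar{\mathcal L}_{v,i}$. By Gaussian tails, with probability $1-o(1)$ no truncation occurs in the sample. The replacement therefore changes the joint law by $o(1)$ in total variation.

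For a pair $e=\{u,u'\}$, put $\chi_{ie}=w_uw_{u'}\bar\psi_{iu}\bar\psi_{iu'}$, and let
$$
\mathcal L'_{v,i}=1+\sum_{e\subset S}\chi_{ie}.
$$
At most $m^2$ terms are nonzero, so $\mathcal L'_{v,i}\ge1/2$ for large $N$. By orthogonality and (9), the $\chi^2$ divergence of $\bar{\mathcal L}_{v,i}$ from $\mathcal L'_{v,i}$ is at most
$$
2\sum_{h\ge4}(kAm/N)^h\lesssim(Ak/N)^4=o(1/n).
$$
It therefore suffices to simulate from $\prod_i\mathcal L'_{v,i}$.

**Step 2 (Simulation).** Assign each subject independently to at most one pair of distinct cells of $F$ that it visits, choosing each such pair with probability $m^{-2}$. Give a subject assigned to $e$ the density $1+m^2\mathbf 1\{e\subset S\}\chi_{ie}$, and give an unassigned subject the density $1$. Averaging over the assignment yields exactly $\mathcal L'_{v,i}$.

Let $I_e$ be the set of subjects assigned to $e$, and define
$$
\Lambda_e=\prod_{i\in I_e}(1+m^2\chi_{ie}).
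$$
We must draw their residuals with density $\Lambda_e$ if $e\subset S$, and with density $1$ otherwise.

A subject is assigned to $e$ with probability at most $N^{-2}$. With probability $1-o(1)$, all pairs therefore satisfy $|I_e|\lesssim(1+n/N^2)\log N$, and then
$$
|I_e|(m^2A\log^2N)^2\le N^{-\kappa}.
$$
Condition on such a design and assignment. Then $\mathbb E_0\Lambda_e^2\le3$. Since $\log\Lambda_e\le m^2\sum_{i\in I_e}\chi_{ie}$, Hoeffding's inequality gives $\mathbb P_0(\Lambda_e>2)\le\exp(-cN^\kappa)$. Thus $\bar\Lambda_e=\min(\Lambda_e,2)$ is exponentially close to $\Lambda_e$ in $L^1(\mathbb P_0)$.

Repeatedly draw the residuals of $I_e$ from $\mathbb P_0$. Accept with probability $\bar\Lambda_e/2$ if $e$ is an edge of the graph, and with probability $1-\bar\Lambda_e/2$ otherwise. Stop after at most $N$ trials. Up to exponentially small error, the output densities in the two cases are $\bar\Lambda_e$ and $2-\bar\Lambda_e$.

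If $e\subset S$, it is an edge, and we obtain $\Lambda_e$. If $e\not\subset S$, it is an edge with probability $1/2$, and the two densities average to $1$. Given $S$, different pairs are independent. Hence, for a planted graph, the joint law of $\theta$ and the simulated data is within $o(1)$ in total variation of the law in Appendix D.

**Step 3 (The test).** Compute $\widehat\Gamma$ from the simulated data. For $u\in F$, let
$$
H_u=\{u'\in F\setminus\{u\}:\ |(\widehat\Gamma-\Gamma_{\theta^-})_{uu'}|>A/2\}.
$$
Let $J$ be the $\pm1$ adjacency matrix of the graph, with zero diagonal. Declare a clique if some $u$ satisfies
$$
|H_u|\le2rk\quad\text{and}\quad\|J_{H_u\times H_u}\|_{\rm op}\ge k/2.
$$
The entire procedure takes time polynomial in $N$.

Suppose the graph is planted, and let $u\in S$. Every $u'$ in the symmetric difference of $H_u$ and $S\setminus\{u\}$ has $|E_{uu'}|\ge A/2$. By (7) and Markov's inequality, with probability $1-o(1)$ some $u\in S$ has $o(k)$ omissions and $o(rk)$ false inclusions. Then $|H_u|\le2rk$, and $H_u$ contains a clique of size $k-o(k)$. The test declares a clique.

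Suppose the graph is $G(|F|,1/2)$. For a fixed set $H$, a net argument and Hoeffding's inequality give
$$
\mathbb P(\|J_{H\times H}\|_{\rm op}\ge k/2)\le2\cdot9^{|H|}e^{-ck^2}.
$$
A union bound over all $H$ with $|H|\le2rk$ bounds the error probability by $\exp(Crk\log N-ck^2)=o(1)$. This contradicts Assumption 3. ∎

## Appendix F. Proof of Theorem 4.4

Take the prior that mixes, with equal weights, the law of $\theta$ given $\mathcal G$ and the law of $\theta^-$ given $\mathcal G^-$. Put $D=\lfloor N^\kappa\rfloor$. Suppose that an estimator of degree at most $D$ has Bayes risk at most (6). With data generated from $\theta$, define
$$
\Xi=\mathbb E\big[\mathbf 1_{\mathcal G}\langle\widehat\Gamma-\Gamma_{\theta^-},M\rangle\big].
$$
Since $\widehat\Gamma-\Gamma_{\theta^-}=AM+E$, the first bound in (7) gives, for large $N$,
$$
\Xi\ge Ak^2/2.\tag{10}
$$

**Step 1 (Change of measure).** Fix $\theta^-$. Given the side information, the variables $\mathcal L_{v,i}-1$ are independent and centered under $\mathbb P_0$. A product of more than $D$ of them is orthogonal to every function of degree at most $D$. In computing $\Xi$, we may thus replace $\prod_i\mathcal L_{v,i}$ by
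$$
\mathcal L_v^{\le D}=\sum_{I\subset[n],\ |I|\le D}\ \prod_{i\in I}(\mathcal L_{v,i}-1).
$$
The conditional value of $\Xi$ is therefore
$$
\mathbf 1_{\mathcal G^-}\,\mathbb E_0\langle\widehat\Gamma-\Gamma_{\theta^-},\Omega\rangle,\qquad\Omega=\mathbb E_v[\mathbf 1_{\mathcal G}\mathcal L_v^{\le D}M].
$$
Let $v'$ be an independent copy of $v$ given $\theta^-$, with matrix $M'$, and put $\eta_u=v_uv'_u$. By (8),
$$
\mathbb E_0\|\Omega\|_F^2\le\mathbb E_{v,v'}\Big|\langle M,M'\rangle\sum_{h\le D}\binom nh\chi^h\Big|,\qquad
\chi=\sum_{I\ne\emptyset,\ |I|\text{ even}}c_I\prod_{u\in I}\eta_u.\tag{11}
$$

**Step 2 (Moment bounds).** A mixed moment of the $\eta_u$ vanishes if any exponent is odd. Otherwise it is at most $(2k/N)^{2j}$, where $j$ is the number of variables involved. The expectation of a polynomial with nonnegative coefficients can therefore only increase if $\eta$ is replaced by independent symmetric variables $\tilde\eta_u\in\{0,\pm1\}$ with $\mathbb P(\tilde\eta_u\ne0)=(2k/N)^2$.

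Put $\sigma^2=4k^2/N$, $\varrho=Am/N$ and $Z=\sum_u\tilde\eta_u$. The comparison gives
$$
\mathbb E\langle M,M'\rangle^2=\mathbb E\Big(\sum_{u\ne u'}\eta_u\eta_{u'}\Big)^2\le2\sigma^4.\tag{12}
$$
By (9), $\chi$ is dominated coefficientwise by $\cosh(\varrho\sum_u\eta_u)-1$. Hence, for integers $h\ge1$,
$$
\|\chi\|_{L^{2h}}\le\varrho^2\,\|Z\|_{L^{8h}}^2\,\|e^{\varrho|Z|}\|_{L^{4h}} .
$$
For $|\lambda|\le1$ we have $\mathbb Ee^{\lambda Z}\le e^{\sigma^2\lambda^2}$. Consequently $\|Z\|_{L^{8h}}^2\lesssim h(\sigma^2+h)$.

Our parameters satisfy $n\varrho^2\asymp N^{\min(2y,1)-1-2\kappa}$ and $\sigma^2\lesssim N^{1-2y}$. Thus
$$
\Delta:=n\varrho^2(\sigma^2+D)\lesssim N^{-\kappa}.
$$
For $h\le\min(D,n)$, both $h^2\varrho^2$ and $h\sigma^2\varrho^2$ are at most $\Delta$. It follows that $\|e^{\varrho|Z|}\|_{L^{4h}}\lesssim1$, and so $n\|\chi\|_{L^{2h}}\le C\Delta h$. Therefore
$$
\Big\|\sum_{h\le D}\binom nh\chi^h\Big\|_{L^2}\le1+\sum_{h\ge1}\frac{(C\Delta h)^h}{h!}\lesssim1 .
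$$
By (11), (12) and the Cauchy–Schwarz inequality, $\mathbb E_0\|\Omega\|_F^2\lesssim k^2/N$.

**Step 3 (Conclusion).** Apply the Cauchy–Schwarz inequality to $\Xi$, and use the assumed risk bound under the $\theta^-$ component of the prior. This gives
$$
\Xi^2\lesssim N^{-\kappa}A^2k^2rQ\cdot\frac{k^2}N=o(A^2k^4),
$$
which contradicts (10). Since $D\asymp\nu^{\kappa/z}$, the theorem holds for any $c<\kappa/z$. ∎

## Appendix G. Proof of Corollary 4.5

Formulas (1) and (2) agree when $p=2$ or $s\ge s_*$, and in those cases $b\le sp/(1+sp)$. Suppose that $p<2$ and $s<s_*$. We go through the first three cases of (2).

In the first case, both $sp/(1+sp)$ and $2s/(1+4s)$ exceed $b=sp/(1+2sp)$.

In the second case with $s<1/2$, the inequality $a>b$ reads $p+4sp<4$. It follows from $p+4sp<3p$ if $p\le4/3$, and from $p+4sp\le8-3p$ otherwise. In the second case with $s\ge1/2$, it reads $(1-sp)(2-p-sp)>0$, which holds.

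In the third case, $b=(2x+1)/(4x+4)$ with $x<1/2$ as in Appendix D. This is the value of $2s'/(1+4s')$ at $s'=x/2+1/4$. Since $s=x+(1/2-x)/p>s'$, we have $a>b$.

Part 1 now follows from Theorems 3.2 and 4.2.

For part 2, note that $H(\delta^{-1/(sp)})=\delta^{-1/(sp)}$ in Appendix A, because $sp<1$. Hence $\gamma\ge1/(sp)$, and $b<a\le sp/(1+sp)$. Also $b\ge sp/(1+2sp)$. This is immediate in the first two cases and follows from $sp\le x+1/2$ in the third. Thus $2/a-1/b\ge1/(sp)>1$, that is, $2b-a>ab$. For the stated range of $\mu$,
$$
b(1+2\mu)<a(1+\mu)<\frac{ab}{2b-a}<1 .
$$
Substituting into Theorems 3.2 and 4.1 proves part 2. ∎

## Appendix H. Technical lemmas and their proofs

**Lemma H.1.** *Uniformly over $\mathcal P$ and $l$,*
$$
\|K^\circ-\Pi_lK^\circ\|_2^2\lesssim N_l^{-sp},\qquad|\Theta_l|_p\lesssim N_l^{-s}.
$$
*Moreover, $(\Theta_l)_{\alpha\alpha'}=\langle f_\alpha,g_{\alpha'}\rangle$ for Hilbert space vectors of norm $O(1)$. Consequently $|\Theta_l|_*\lesssim1$ and $|\Theta_l|_2^2\lesssim N_l^{-sp}$.*

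*Proof.* We use the anisotropic Jackson inequality (Dahmen, DeVore and Scherer, 1980). On a uniform box partition, the $L^p$ distance from a function to piecewise polynomials of coordinate degree less than $r_0$ is at most a constant times the sum of its $r_0$-th coordinate moduli of smoothness at the side lengths. For $K^\circ$, this sum is $O(N_l^{-s})$.

By equivalence of norms on each cell, $P_l$ and $\Pi_l$ are uniformly bounded on every $L^{p'}$, $1\le p'\le\infty$. Hence $K^\circ-\Pi_lK^\circ$ has $L^p$ norm $O(N_l^{-s})$ and supremum norm $O(1)$. This proves the first bound. The second follows from $|\Theta_l|_p\asymp\|(\Pi_l-\Pi_{l-1})K^\circ\|_p$.

Let $\xi$ and $\xi'$ be the coefficient vectors of $P_lX$ and $P_{l-1}X$ in the basis $\phi_l$, with $\xi'=0$ for $l=0$. Each coordinate has the form $\int Xh$ with $\|h\|_1\lesssim1$, so it has bounded second moment. Since $\Theta_l=\mathbb E\xi\xi^\top-\mathbb E\xi'\xi'^\top$, we may take $f_\alpha=(\xi_\alpha,\xi'_\alpha)$ and $g_\alpha=(\xi_\alpha,-\xi'_\alpha)$. Finally,
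$$
\|\Theta_l\|_*\le\Big(\sum_\alpha\|f_\alpha\|^2\Big)^{1/2}\Big(\sum_\alpha\|g_\alpha\|^2\Big)^{1/2}\lesssim N_l,\qquad
|\Theta_l|_2^2\le|\Theta_l|_\infty^{2-p}|\Theta_l|_p^p. \qquad∎
$$

**Lemma H.2.** *Fix a smooth function with values in $[0,1]$ that is compactly supported in $(0,1)^d$ and equals one on the central box $[1/4,3/4]^d$. At a level with $N$ cells, let $\varphi$ be the sum of its copies rescaled to each cell, and let $u(t)$ be the cell containing $t$. For $\Gamma\in\mathbb R^{N\times N}$, put*
$$
K_\Gamma(t,t')=\Gamma_{u(t)u(t')}\,\varphi(t)\varphi(t').
$$
*Then $\|K_\Gamma\|_2\asymp|\Gamma|_2$ and $\|K_\Gamma\|_{B^{(\beta,\beta)}_{p,q}}\lesssim N^s|\Gamma|_p$.*

*Proof.* The copies have disjoint supports, so $\|K_\Gamma\|_{p'}\asymp|\Gamma|_{p'}$ for $p'\in\{p,2\}$. Each derivative in direction $i$ or $d+i$ costs a factor $O(N^{s/\beta_i})$. Therefore
$$
w_k(K_\Gamma)\lesssim|\Gamma|_p\min\{1,(N^s2^{-k})^{r_0/\max_i\beta_i}\}.
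$$
Since $r_0>\max_i\beta_i$, the resulting bound on $2^kw_k$ decays geometrically on both sides of $2^k=N^s$. ∎

**Lemma H.3.** *For $l\le\bar l$, we can write $\widehat\Theta_l=\Theta_l+U+V$, where*
$$
\mathbb E|V|_2^2\lessapprox\frac1n+\frac{N_l}{nm},\qquad\mathbb P(U\notin\mathcal B_l)\lesssim e^{-cB^2},
$$
*and $|U|_\infty$ is bounded by a power of $nm$.*

*Proof.* Write $N=N_l$. On coefficient matrices at level $l$, the map $\Pi_l-\Pi_{l-1}$ acts as $\Theta\mapsto\Theta-P\Theta P$. Here $P$ is an orthogonal projection with diagonal blocks of bounded size. This map is bounded in $|\cdot|_2$, $|\cdot|_{\rm op}$ and $|\cdot|_\infty$. It therefore suffices to decompose the coefficient matrix of $\Pi_l\widetilde K$, which is
$$
\frac1{nm(m-1)}\sum_i\sum_{j\ne j'}G_{ij}G_{ij'}^\top,\qquad G_{ij}=N\bar Y_{ij}\phi_l(T_{ij}).
$$
Put $\xi_i=\mathbb E[G_{ij}\mid X_i]$, $Z_{ij}=G_{ij}-\xi_i$ and $\Sigma_i={\rm Cov}(Z_{ij}\mid X_i)$. Since $\int\phi_l\phi_l^\top=I/N$ and $\|\phi_l(t)\|\lesssim1$,
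$$
\|\xi_i\|_\infty\lesssim B,\qquad\|Z_{ij}\|\lesssim BN,\qquad\Sigma_i\preceq B^2NI.
$$
With $\bar Z_i=m^{-1}\sum_jZ_{ij}$, the contribution of subject $i$ is
$$
U_i+\xi_i\bar Z_i^\top+\bar Z_i\xi_i^\top+\xi_i\xi_i^\top,\qquad U_i=\frac1{m(m-1)}\sum_{j\ne j'}Z_{ij}Z_{ij'}^\top .
$$
The average of the $U_i$ gives $U$, and the remaining error gives $V$.

*Control of $V$.* The matrix $\xi_i\bar Z_i^\top$ is centered, with $\mathbb E|\xi_i\bar Z_i^\top|_2^2\lesssim B^4N/m$. Also $|\xi_i\xi_i^\top|_2\lesssim B^2$. Without clipping, $\mathbb E\xi_i\xi_i^\top$ would be the coefficient matrix of $\Pi_lK^\circ$. By Assumption 1, clipping changes it by $O(e^{-cB^2})$ in $|\cdot|_2$. Independence across subjects gives the bound on $V$.

*Control of $U$.* Given $X_i$, only terms with matching pairs of indices contribute to second moments. Thus
$$
\mathbb E[U_i^2\mid X_i]=\frac{{\rm tr}(\Sigma_i)\Sigma_i+\Sigma_i^2}{m(m-1)},\qquad
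\|\mathbb E(U_i/N)^2\|_{\rm op}\lesssim \frac{B^4N}{m^2},\qquad
\mathbb E(U_i)_{\alpha\alpha'}^2\lesssim \frac{B^4N^2}{m^2}.
$$
Apply, conditionally on $X_i$, the bounded differences inequality to $\|\sum_jZ_{ij}\|$, and Bernstein's inequality to its coordinates and to the cell counts. Except with probability $O(e^{-cB^2})$, for all $i$ and $\alpha$,
$$
\Big\|\sum_jZ_{ij}\Big\|\lesssim B^2N\sqrt m,\qquad
\Big|\sum_jZ_{ij,\alpha}\Big|\lesssim B^3(\sqrt{mN}+N),\qquad
\sum_jZ_{ij,\alpha}^2\lesssim B^4(mN+N^2).
$$
Writing the sum over $j\ne j'$ as a full double sum minus its diagonal, these imply
$$
|U_i|_{\rm op}\lesssim B^4N/m,\qquad|U_i|_\infty\lesssim B^6(N/m+N^2/m^2).
$$
Replace $U_i$ by zero when either bound fails. Since $U_i$ is centered and polynomially bounded, this shifts its mean by $O(e^{-c'B^2})$. It does not increase the second moments.

For independent centered symmetric $M\times M$ matrices $A_i$ with $\|A_i\|_{\rm op}\le R$ and $\|\sum_i\mathbb EA_i^2\|_{\rm op}\le v$, the matrix Bernstein inequality (Tropp, 2012) states that
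$$
\mathbb P\Big(\Big\|\sum_iA_i\Big\|_{\rm op}\ge t\Big)\le2M\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).
$$
Apply it to the truncated matrices and to each of their entries. Except with probability $O(e^{-cB^2})$,
$$
|U|_{\rm op}\lesssim B^3\sqrt{\frac N\nu}+B^6\frac N{nm},\qquad
|U|_\infty\lesssim B^3\frac N{\sqrt\nu}+B^8\Big(\frac N{nm}+\frac{N^2}\nu\Big).
$$
Since $nm\ge\sqrt\nu$, these bounds give $U\in\mathcal B_l$ for large $nm$. ∎
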